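# On the Rate of Convergence in the Probabilistic Continuous Complexity Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how small the allowed failure probability $\delta$ must be before a linear problem becomes as hard as in the worst case. For $n$ adaptive linear measurements and small $\delta$, we bound the ratio of randomized to worst case error from below by a function of $n$ and $\delta$ alone. Matching examples show that this function is essentially the Kolmogorov width of an octahedron. It follows that randomization gains only a constant factor, for all problems, exactly when $\delta$ is *doubly* exponentially small in $n$. If the space of problem elements is uniformly convex, or merely has nontrivial type, then $\delta=\exp(-n^{O(1)})$ suffices. On subspaces of $L_p$, $1<p\le2$, with a constant factor allowed in $n$, the threshold is $\log(1/\delta)\asymp n^{p/(2p-2)}$.

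## 1. Introduction

The probabilistic continuous complexity conjecture [TWW, §8.5] asserts that probabilistic complexity tends to worst case complexity as the failure probability $\delta$ tends to $0$. Kon [K] established convergence of the minimal radii for nonvanishing measures and uniformly convex target spaces, and showed that a factor of two can be lost in Wiener space. His compactness argument gives no rate. It therefore does not say at what level of confidence the advantage of tolerating failure disappears. That is the question studied here.

There is no general rate for an arbitrary prescribed measure, which may be concentrated near the origin. We consider the least favorable measure, which also gives lower bounds for every randomized algorithm.

A *problem* is a bounded linear operator $S:F\to G$ between real Banach spaces, to be approximated on the unit ball $F_0$ of $F$ from $n\ge1$ adaptively chosen linear functionals. We compare three minimal errors, defined formally in Section 2:

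- $R^{\rm wor}(n)$, the worst case error;
- $R^{\rm ran}_\delta(n)$, the error of randomized algorithms which fail with probability at most $\delta$ on each input;
- $R^{\rm prob}_\delta(n)$, the supremum over measures of the $\delta$-probabilistic radius.

They satisfy $R^{\rm prob}_\delta(n)\le R^{\rm ran}_\delta(n)\le 2R^{\rm wor}(n)$. Our lower bounds concern $R^{\rm prob}_\delta$ and our upper bounds concern $R^{\rm ran}_\delta$, so every result holds in both settings. Throughout,
$$\Lambda=\log(1/\delta),$$
and $c,C$ denote positive constants, absolute unless stated otherwise.

For expected error, the general comparison is due to Krieg, Novak and Ullrich [KNU1, KNU2]. They show that $R^{\rm wor}(2n-1)$ is at most $27n$ times the $n$th minimal randomized error. The factor $n$ is needed, up to logarithms [KW]. The earlier lower bounds of Heinrich [H] and Kunsch [Ku] use Gaussian averages and Bernstein numbers, which can be far below the worst case error. Small failure probabilities have been studied for particular problems, notably sparse recovery and heavy hitters [GNPRS, LNW]. We know of no earlier result showing that *some* $\delta>0$, depending only on $n$, limits the gain to a constant for all problems.

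The general rate is expressed through the Kolmogorov width of the octahedron $B_1^M$ in $\ell_\infty^M$, namely
$$w(n,M)=\min\Big\{\max_{i,j}|(I-W)_{ij}|:\ W\in\mathbb R^{M\times M},\ \operatorname{rank}W\le n\Big\}.$$

**Theorem 1:** *For every problem and all integers $n\ge1$ and $M\ge2n$,*
$$R^{\rm prob}_\delta(n)\ \ge\ \frac{w(n,M)}{64}\,R^{\rm wor}(n)\qquad\text{whenever}\quad \Lambda\ge CMn^3\log(2n).$$

Nothing is assumed about $F$, $G$ or their dimensions, and the cardinality is the same on both sides.

**Remark:** The width $w(n,M)$ really does occur. Let $W$ attain the minimum above, and let $\Delta$ be a diagonal matrix of independent random signs. The vector $\Delta W\Delta x$ can be computed from $n$ nonadaptive measurements of $x\in\mathbb R^M$. (Random signs are used similarly in [KrW].) Its error in coordinate $i$ has modulus $|\sum_j(I-W)_{ij}\Delta_{jj}x_j|$. Put $\kappa^2=2\log(2M/\delta)$. For any fixed decomposition $x=x'+x''$, Hoeffding's inequality gives, with probability at least $1-\delta$,
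$$\|x-\Delta W\Delta x\|_\infty\le w(n,M)\,\big(\|x'\|_1+\kappa\|x''\|_2\big).\tag{1.1}$$

Let $S$ be the identity from $\mathbb R^M$, with unit ball $F_0=B_1^M+\kappa^{-1}B_2^M$, into $\ell_\infty^M$. By (1.1), $R^{\rm ran}_\delta(n)\le2w(n,M)$.

Now take any $k\le M/\kappa^2$ functionals, and let $P$ be the orthogonal projection onto their span. Since $\operatorname{tr}P\le k$, some $i$ has $\|Pe_i\|_2^2\le\kappa^{-2}$. Then $e_i-Pe_i$ lies in $F_0$ and in the common kernel, and its $i$th coordinate is at least $1-\kappa^{-2}$. By the standard bound (2.1) below, we have proved:

**Theorem 2:** *For all $n\ge1$, $M\ge2$ and $0<\delta<1$ there is a problem with*
$$R^{\rm ran}_\delta(n)\le2w(n,M),\qquad R^{\rm wor}(k)\ge\tfrac12\quad\text{for all }k\le\frac{M}{2\log(2M/\delta)}.$$

Known estimates for $w$ make these results explicit. Write $\operatorname{card}(\epsilon)$ for the least $n\ge1$ at which the corresponding error is at most $\epsilon$. Infima of ratios are taken over problems with nonzero denominator.

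**Corollary 3:** *(i) Let $\Lambda\ge Cn^5$ and $t=\min\{1,\ n^{-1}\log\log(1/\delta)\}$. Then*
$$c\sqrt{\frac{t}{\log(2/t)}}\ \le\ \inf_S\frac{R^{\rm prob}_\delta(n)}{R^{\rm wor}(n)}\ \le\ \inf_S\frac{R^{\rm ran}_\delta(n)}{R^{\rm wor}(n)}\ \le\ C\sqrt t .$$

*(ii) Let $\Lambda\ge C$. For every problem and every $\epsilon>0$,*
$$\operatorname{card}^{\rm ran}_\delta(\epsilon)\ \ge\ \min\big\{\operatorname{card}^{\rm wor}(C\epsilon),\ c\log\log(1/\delta)\big\}.$$
*On the other hand, there is a problem with $\operatorname{card}^{\rm wor}(1/3)\ge c\log(1/\delta)$ and $\operatorname{card}^{\rm ran}_\delta(\epsilon)\le C\epsilon^{-2}\log\log(1/\delta)$ for all $0<\epsilon<1$.*

Thus the conjecture holds uniformly over all linear problems, up to a constant factor in the error. Yet an exponential saving in cardinality can survive at a doubly exponentially small failure probability.

The convergence is much faster when the space $F$ of problem elements has good geometry. No condition on $G$ is needed. Let $1<p\le2$ and $q=p/(p-1)$. Recall that $F$ has *type $p$ with constant* $\tau\ge1$ if
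$$\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|\le\tau\Big(\sum_i\|x_i\|^p\Big)^{1/p}$$
for all finite sequences in $F$, where the $\varepsilon_i$ are independent random signs.

**Theorem 4:** *Let $F$ have type $p$ with constant $\tau$. For every problem on $F$ and all integers $m\ge n\ge 1$,*
$$R^{\rm prob}_\delta(n)\ \ge\ c\min\Big\{1,\frac{m^{1/q}}{\tau\sqrt n}\Big\}\,R^{\rm wor}(n)\qquad\text{whenever}\quad\Lambda\ge Cmn^2\log(2n\tau).$$

This yields a dichotomy. Given a Banach space $X$, call a sequence $\delta_n=e^{-\Lambda_n}$ *sufficient for $X$* if
$$\liminf_{n\to\infty}\ \inf_S\ R^{\rm ran}_{\delta_n}(n)/R^{\rm wor}(n)>0,$$
where $S$ ranges over problems whose space $F$ is a quotient of a subspace of $X$.

**Corollary 5:** *If $X$ has some type $p>1$, in particular if $X$ is uniformly convex, then a sequence with $\Lambda_n=O(n^{q/2+2}\log 2n)$ is sufficient. Otherwise a sequence is sufficient if and only if $\liminf n^{-1}\log\Lambda_n>0$.*

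For Hilbert spaces and subspaces of $L_p$, $1<p\le 2$, including the Sobolev spaces $W^r_p$, the next theorem gives the sharp rate.

**Theorem 6:** *(i) Let $F$ have type $p$ and let $F^*$ have type $2$. There are an integer $A$ and a constant $c>0$, depending only on the two type constants, such that every problem on $F$ satisfies*
$$R^{\rm prob}_\delta(n)\ \ge\ c\min\Big\{1,\frac{\Lambda^{1/q}}{\sqrt n}\Big\}\,R^{\rm wor}(An)\qquad(\delta\le e^{-n}).$$

*(ii) Let $A\ge1$ be any integer and $M=\lceil(2An)^{q/2}\rceil$. The identity $\ell_p^M\to\ell_\infty^M$ satisfies*
$$R^{\rm wor}(An)\ge\tfrac14,\qquad R^{\rm ran}_\delta(n)\le C_{p,A}\,\frac{\Lambda^{1/q}}{\sqrt n}\qquad(\delta\le e^{-n}).$$

In the situation of (i), therefore, $\operatorname{card}^{\rm ran}_\delta(\epsilon)\ge c\min\{\operatorname{card}^{\rm wor}(C\epsilon),\Lambda^{2/q}\}$, with constants depending on $F$. The exponent $2/q$ cannot be improved on $L_p$.

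The proof of Theorems 1 and 4 is geometric. We show that $F_0$ contains a polytope which retains a definite part of the Gelfand width, and whose number of vertices is bounded independently of the problem. Every such polytope carries a measure which is hard for all adaptive algorithms.

## 2. Background and Definitions

We use the terminology of [TWW]. For type, cotype and summing operators see [DJT], and for symmetrization and contraction see [LT].

**Definition 2.1:** An *algorithm of cardinality $n$* is a map $\phi\circ N$, where $\phi:\mathbb R^n\to G$ and
$$Nf=(y_1,\dots,y_n),\qquad y_i=L_i(y_1,\dots,y_{i-1})f,\qquad L_i(y_1,\dots,y_{i-1})\in F^*.$$
Its error at $f$ is $\|Sf-\phi(Nf)\|$. The infimum over algorithms of the supremum of this error on $F_0$ is $R^{\rm wor}(n)$. In the next definition, $\phi$ and the maps $y\mapsto L_i(y)f$ are assumed to be Borel.

**Definition 2.2:** Let $\mu$ be a Borel probability measure on $F_0$, supported in a finite dimensional subspace. Its $\delta$-probabilistic radius is the infimum of those $\epsilon$ for which some algorithm of cardinality $n$ has error at most $\epsilon$ outside a set of measure at most $\delta$. The supremum of this radius over $\mu$ is $R^{\rm prob}_\delta(n)$.

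A *randomized algorithm* is a family of algorithms indexed by a probability space, whose error is jointly measurable when $f$ is restricted to any finite dimensional subspace. We let $R^{\rm ran}_\delta(n)$ be the infimum of those $\epsilon$ for which some such family, of cardinality $n$, has error greater than $\epsilon$ with probability at most $\delta$ at every $f\in F_0$.

Fubini's theorem gives $R^{\rm prob}_\delta(n)\le R^{\rm ran}_\delta(n)$; this is Bakhvalov's argument [Ba].

**Definition 2.3:** For a bounded, convex, balanced set $K\subset F$, put
$$c_n(S,K)=\inf_{L_1,\dots,L_n\in F^*}\ \sup\{\|Sf\|:\ f\in K,\ L_1f=\dots=L_nf=0\}.$$
We write $c_n(S)=c_n(S,F_0)$, and $\operatorname{aco}T$ for the balanced convex hull of $T$.

It is classical (see [TWW], [KNU1]) that
$$c_n(S)\le R^{\rm wor}(n)\le2c_n(S).\tag{2.1}$$
The upper bound is approached by nonadaptive algorithms with piecewise constant $\phi$, so also $R^{\rm ran}_\delta(n)\le2c_n(S)$.

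Let $B\subset F^*$ be the image under $S^*$ of the unit ball of $G^*$. For $g\in F^*$ put $|g|_K=\sup_{f\in K}|g(f)|$. By the Hahn–Banach theorem,
$$c_n(S,K)=\inf_{V\subset F^*,\ \dim V\le n}\ \sup_{b\in B}\ \inf_{g\in V}|b-g|_K.\tag{2.2}$$

The following fact is standard.

**Lemma 2.1:** *$c_n(S)=\sup_Ec_n(S|_E)$, where $E$ ranges over the finite dimensional subspaces of $F$.*

*Proof:* Only "$\le$" needs proof. Suppose $c_n(S|_E)<r$ for all $E$. For each $E$ choose $V\subset E^*$ as in (2.2), and extend an Auerbach basis of $V$ to functionals $g_1^E,\dots,g_n^E$ on $F$ of norm at most one, adding zeros if necessary. Each $b\in B$ is within $r$, on $F_0\cap E$, of a combination of the $g_j^E$ with coefficients bounded by $\|S\|+r$. Take limits of the coefficients, and weak-$*$ limits of the $g_j^E$, along an ultrafilter refining the order filter of the subspaces $E$. Then (2.2) gives $c_n(S)\le r$. $\square$

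Restriction to $E$ does not increase $R^{\rm prob}_\delta(n)$, nor the type constants of the space or its dual. All our lower bounds are proved in terms of $c_n(S)$. Hence **in Sections 3–5 we assume that $F$ is finite dimensional.**

## 3. Measures Which Are Hard for Adaptive Algorithms

The idea is to move each input inside its own information fiber. The use of Fubini's theorem along these fibers is familiar; see [TWW] and [KNU2, §3].

**Lemma 3.1:** *Let $u:\mathbb R^D\to F$ be linear. Let $H=-H$ and $Q$ be compact subsets of $\mathbb R^D$, with $\operatorname{vol}Q>0$ and $u(H+Q)\subset F_0$. Suppose that for any $L_1,\dots,L_n\in F^*$ there is $v\in H$ with $L_1uv=\dots=L_nuv=0$ and $\|Suv\|\ge r$. Then*
$$R^{\rm prob}_\delta(n)\ge r\qquad\text{for}\quad\delta<\frac{\operatorname{vol}Q}{2\operatorname{vol}(H+Q)}.$$

*Proof:* Let $\mu$ be the image under $u$ of the uniform distribution on $H+Q$, and fix an algorithm $\phi\circ N$. For $y\in\mathbb R^n$ choose $v(y)\in H$ as in the hypothesis, for the functionals $L_i(y_1,\dots,y_{i-1})$. The admissible $v$ form a nonempty compact set, with closed graph as a function of $(u^*L_i)_{i\le n}$. Its lexicographic minimum is therefore a Borel choice.

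Put $\Phi_\pm(x)=x\pm v(Nux)$. By induction over the measurements, $Nu\Phi_\pm(x)=Nux$. In particular $\Phi_+$ and $\Phi_-$ are inverse to each other.

These maps preserve Lebesgue measure. We prove this by induction on $n$, allowing affine measurements on an affine space. For $n=0$ the map is a translation. For $n\ge1$, the first measurement is a fixed affine function. If it is constant, discard it. Otherwise $\Phi_\pm$ preserves each of its level hyperplanes, and acts there as a map of the same kind with $n-1$ measurements. Fubini's theorem completes the induction.

Let $\mathcal E$ be the set of $x\in H+Q$ such that the error at $ux$ is at least $r$. For $x\in Q$, both points $\Phi_\pm(x)$ lie in $H+Q$ and produce the same output, while their solutions are at distance at least $2r$. Hence one of them lies in $\mathcal E$. Integration over $Q$ gives $\operatorname{vol}Q\le2\operatorname{vol}\mathcal E$. $\square$

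**Corollary 3.2:** *(a) If $T\subset F_0$ has at most $D$ points, where $D\ge n+1$, then*
$$R^{\rm prob}_\delta(n)\ge\tfrac12c_n(S,\operatorname{aco}T)\qquad\text{for }\delta<\tfrac12(2D^2)^{-n-1}.$$

*(b) If $E\subset F$ has dimension at most $m$ and $0<\eta<1$, then*
$$R^{\rm prob}_\delta(n)\ge\eta\,c_n(S|_E)\qquad\text{for }\delta<\tfrac12(1-\eta)^m.$$

*Proof:* (a) Let $u$ map the unit vectors of $\mathbb R^D$ onto $T$. Let $H$ consist of the vectors in $\frac12B_1^D$ with at most $n+1$ nonzero coordinates. Let $Q=[-\sigma,\sigma]^D$ with $\sigma=1/(2D)$, so that $H+Q\subset B_1^D$.

On a section of $\frac12B_1^D$ by a subspace of codimension at most $n$, the convex function $\|Suv\|$ is maximized at an extreme point. This point lies in $H$. Otherwise it could be perturbed in both directions within its support, preserving the $n$ equations and its $\ell_1$ norm. Thus Lemma 3.1 applies with $r=\frac12c_n(S,\operatorname{aco}T)$.

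Finally, $H+Q$ is covered by at most $D^{n+1}$ boxes having $n+1$ sides of length $2$ and all other sides of length $2\sigma$. So $\operatorname{vol}(H+Q)\le(2D^2)^{n+1}\operatorname{vol}Q$.

(b) Identify $E$ with a Euclidean coordinate space, and take $H=\eta(F_0\cap E)$ and $Q=(1-\eta)(F_0\cap E)$. $\square$

## 4. Proof of Theorems 1 and 4

We may normalize $c_n(S)=1$. Put $K=\{f\in F_0:\|Sf\|\le1\}$. Rescaling vectors in each kernel shows that $c_n(S,K)=1$. Also $|b|_K\le1$ for $b\in B$.

Let $b_1,\dots,b_J$ be a maximal subset of $B$ whose mutual $|\cdot|_K$-distances exceed $1/2$.

**Lemma 4.1:** *If $J>10^n$, there is $T\subset F_0$ with $|T|\le11^{2n}$ and $c_n(S,\operatorname{aco}T)\ge1/8$.*

*Proof:* Keep $10^n+1$ of the $b_i$. For each pair, put into $T$ a point of $K$ at which the two functionals differ by more than $1/2$. If the conclusion fails, (2.2) gives functionals $g_i$, all in a space of dimension at most $n$, with $|b_i-g_i|_T<1/8$. In the seminorm $|\cdot|_T$ they have size at most $9/8$ and mutual distances greater than $1/4$. Comparison of volumes allows at most $10^n$ such points, a contradiction. $\square$

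In this case Corollary 3.2(a) gives $R^{\rm prob}_\delta(n)\ge1/16$ for $\Lambda\ge Cn^2$, which proves both theorems. From now on we assume $J\le10^n$.

We must prevent approximation of the $b_i$ by combinations $\sum_ja_{ij}g_j$ of $n$ functionals. We treat each coefficient matrix separately. Write $a=(a_1,\dots,a_J)$, with rows $a_i\in\mathbb R^n$.

**Lemma 4.2:** *For every $a$ there are a probability vector $\lambda$ and points $x_1,\dots,x_J\in K$ with*
$$\sum_i\lambda_i\,a_i\otimes x_i=0,\qquad\sum_i\lambda_ib_i(x_i)\ge\tfrac12.\tag{4.1}$$

*Proof:* Every $b\in B$ is within $1/2$ of some $b_i$. By (2.2), the vector $(b_i)_{i\le J}$ therefore has distance at least $1/2$, in the norm $\max_i|\cdot|_K$, from the subspace
$$\Big\{\Big(\sum_ja_{ij}g_j\Big)_{i\le J}:\ g_1,\dots,g_n\in F^*\Big\}.$$
Take a functional of norm one which vanishes on this subspace and attains the distance. It has the form $(\lambda_ix_i)_{i\le J}$. $\square$

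Using these points for every $a$ would give too large a polytope for the stated rates. We look for shorter relations, since one short relation serves many matrices. Put
$$\|z\|_*=\max\{\|z\|,\|Sz\|/n\},$$
and note that $\|z\|_*\le1$ on $K$.

**Definition 4.1:** An *$(s,\theta)$-certificate* for $a$ is a list of $s$ pairs $(i_k,z_k)\in\{1,\dots,J\}\times F$ such that
$$\sum_ka_{i_k}\otimes z_k=0,\qquad\sum_kb_{i_k}(z_k)\ge\theta,\qquad\sum_k\|z_k\|_*\le1.$$
We call the last two sums the *value* and the *weight* of the list. Shorter lists may be padded with zero vectors.

**Lemma 4.3:** *Let $0<\theta\le1$, and suppose every $a$ has an $(s,\theta)$-certificate. Then there is $T\subset F_0$ with*
$$\log|T|\le Csn\log(2n/\theta),\qquad c_n(S,\operatorname{aco}T)\ge\theta/2.$$
*Consequently $R^{\rm prob}_\delta(n)\ge\theta/4$ whenever $\Lambda\ge Csn^2\log(2n/\theta)$.*

*Proof:* Let $\Gamma$ consist of the integer multiples of $\theta/(4n)$ in $[-n-1,n+1]$. Choose a certificate for each matrix $a$ with entries in $\Gamma$, and call $(i_k,a_{i_k})_{k\le s}$ its *pattern*. There are at most $(J|\Gamma|^n)^s$ patterns. Retain one certificate for each pattern which occurs.

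A certificate involves $a$ only through its pattern. Hence every matrix with entries in $\Gamma$ still has a retained certificate. Let $T$ consist of the points $z_k/\|z_k\|_*$, for the nonzero vectors of the retained certificates. Then $T\subset F_0$, the bound on $|T|$ holds, and $|b_i|_T\le n$.

Suppose $c_n(S,\operatorname{aco}T)<\theta/2$. By (2.2), each $b_i$ is within $\theta/2$, in $|\cdot|_T$, of one space $V$ of dimension at most $n$. Take an Auerbach basis $g_j$ of $V$ modulo the null space of $|\cdot|_T$, padded with zeros to length $n$. Then $|g_j|_T\le1$, and the approximants have coefficients of modulus at most $n+1$. Rounding these towards zero gives a matrix $a$ with entries in $\Gamma$ and
$$\Big|b_i-\sum_ja_{ij}g_j\Big|_T\le\tfrac34\theta\qquad(1\le i\le J).$$
Its retained certificate now yields the contradiction
$$\theta\le\sum_kb_{i_k}(z_k)=\sum_k\Big(b_{i_k}-\sum_ja_{i_kj}g_j\Big)(z_k)\le\tfrac34\theta.$$
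The last assertion follows from Corollary 3.2(a). $\square$

The octahedron enters through the next lemma. It is related to Barvinok's approximation of convex bodies by polytopes with few vertices [Bar]. The proof uses a sampling argument of the kind in [C].

**Lemma 4.4:** *Let $M\ge2n$ and $w=w(n,M)$. For any $a_1,\dots,a_J\in\mathbb R^n$ there is a set $I$ of at most $2M(1+\log_2J)$ indices such that every $a_i$ lies in $w^{-1}\operatorname{aco}\{a_k:k\in I\}$.*

*Proof:* Say that a list *covers* a vector if the vector lies in $w^{-1}$ times the balanced convex hull of the list.

Among any $M$ vectors $v_i\in\mathbb R^n$, one is covered by the others. Otherwise separation gives $\xi_i$ with $\langle\xi_i,v_i\rangle=1$ and $|\langle\xi_i,v_k\rangle|<w$ for $k\ne i$. The matrix $(\langle\xi_i,v_k\rangle)$ has rank at most $n$, contradicting the definition of $w$.

It follows that in any list of $2M$ vectors, fewer than $M$ fail to be covered by the others. Draw $2M$ of the $a_i$ independently and uniformly. By symmetry, the first $2M-1$ cover the last with probability greater than $1/2$. Thus some $2M-1$ of the $a_i$ cover more than half of them. Remove the covered vectors and repeat. $\square$

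We also record that
$$\frac1{2\sqrt n}\le w(n,M)\le1\qquad(M\ge2n).\tag{4.2}$$
For the lower bound, pass to a principal submatrix of size $2n$. There $I-W$ is the identity on a subspace of dimension $n$, so the sum of the squares of its entries is at least $n$.

*Proof of Theorem 1:* Fix $a$. Take $\lambda,x_i$ from Lemma 4.2 and $I$ from Lemma 4.4. Write
$$a_i=\sum_{k\in I}\gamma_{ik}a_k,\qquad\sum_{k\in I}|\gamma_{ik}|\le w^{-1},$$
and put $\tilde b_i=\sum_{k\in I}\gamma_{ik}b_k$. By (4.1), one of the following holds.

CASE I: $\sum_i\lambda_i\tilde b_i(x_i)\ge1/4$. Use the pairs $(k,\sum_i\lambda_i\gamma_{ik}x_i)$, $k\in I$. Their tensor sum is $\sum_i\lambda_ia_i\otimes x_i=0$.

CASE II: $(b_i-\tilde b_i)(x_i)\ge1/4$ for some $i$. Use $(i,x_i)$ together with the pairs $(k,-\gamma_{ik}x_i)$, $k\in I$. Their tensor sum is $(a_i-\sum_k\gamma_{ik}a_k)\otimes x_i=0$.

In both cases the value is at least $1/4$ and the weight is at most $2/w$. After scaling we have an $(s,w/8)$-certificate with $s\le CMn$. By Lemma 4.3 and (4.2),
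$$R^{\rm prob}_\delta(n)\ge w/32\qquad\text{for }\Lambda\ge CMn^3\log(2n).$$
Now use (2.1). $\square$

For Theorem 4 we need coefficients $\gamma_{ik}$ which are linear in $a_i$. The following lemma is known from the theory of volumetric spanners; see [BMV].

**Lemma 4.5:** *There are indices $j_1,\dots,j_r$, with $r\le2n$, and linear functionals $\gamma_1,\dots,\gamma_r$ on the span of the $a_i$, such that for every $i$,*
$$a_i=\sum_k\gamma_k(a_i)a_{j_k},\qquad\sum_k\gamma_k(a_i)^2\le1.$$

*Proof:* Work in the span of the $a_i$, of dimension $d$. If $d=0$, take $r=0$. Otherwise choose $r=2d$ indices, with repetition allowed, which maximize the determinant of $\Sigma=\sum_ka_{j_k}a_{j_k}^{\mathsf T}$.

The numbers $a_{j_k}^{\mathsf T}\Sigma^{-1}a_{j_k}$ sum to $d$, so one of them is at most $1/2$. Deleting the corresponding term leaves a matrix $\Sigma_0$ with $\det\Sigma_0\ge\frac12\det\Sigma$. By maximality,
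$$(1+a_i^{\mathsf T}\Sigma_0^{-1}a_i)\det\Sigma_0\le\det\Sigma.$$
Hence $a_i^{\mathsf T}\Sigma^{-1}a_i\le a_i^{\mathsf T}\Sigma_0^{-1}a_i\le1$. Take $\gamma_k(v)=a_{j_k}^{\mathsf T}\Sigma^{-1}v$. $\square$

*Proof of Theorem 4:* We shorten (4.1) by sampling, as in Maurey's empirical method, and then restore the tensor relation exactly. Fix $a$, draw $i_1,\dots,i_m$ independently from $\lambda$, and put
$$h_k=\frac1m\sum_{l=1}^m\gamma_k(a_{i_l})\,x_{i_l}\qquad(1\le k\le r).$$
Then $h_k\in K$. Moreover $\mathbb Eh_k=0$, by (4.1) and the linearity of $\gamma_k$. Symmetrization, type $p$ and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_k\|h_k\|\le2\tau m^{-1/q}\sum_k\Big(\sum_i\lambda_i\gamma_k(a_i)^2\Big)^{1/2}\le3\tau\sqrt n\,m^{-1/q}.$$

Consider the pairs $(i_l,x_{i_l}/m)$, $l\le m$, and $(j_k,-h_k)$, $k\le r$. There are at most $3m$ of them, and their tensor sum vanishes by Lemma 4.5. Their expected value is at least $1/2$. Their weight is at most
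$$Z=3+\sum_k\|h_k\|,\qquad\text{where}\quad\mathbb EZ\le Z_0:=3+3\tau\sqrt n\,m^{-1/q}.$$
Some sample therefore has value at least $Z/(2Z_0)$. Dividing its vectors by $Z$ gives a $(3m,\theta)$-certificate with
$$\theta=\frac1{2Z_0}\ge\frac1{12}\min\Big\{1,\frac{m^{1/q}}{\tau\sqrt n}\Big\}.$$
Lemma 4.3 and (2.1) complete the proof. $\square$

## 5. Proof of the Lower Bound in Theorem 6

Here we replace the polytope by a single subspace. In this section constants may depend on the type constants of $F$ and $F^*$. We use two published results.

**(A)** The inequality of Pajor and Tomczak-Jaegermann [PT] states that
$$c_k(U)\le Ck^{-1/2}\,\mathbb E\|U^*\xi\|$$
for every $U:F\to\ell_2^d$, where $\xi$ is a standard Gaussian vector. Suppose $Uf=(\sqrt{\nu_j}\,g_j(f))_j$, with $\|g_j\|\le1$ and $\sum_j\nu_j\le1$. Type $2$ of $F^*$ bounds the expectation by a constant. Hence $\sqrt k\,\|Uf\|_2\le\frac12\|f\|$ on a subspace of codimension at most $C_1k$, for a fixed integer $C_1$.

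**(B)** Since $F^*$ has type $2$, the space $F$ has cotype $2$. By Maurey's theorem [DJT, Theorem 11.14], every $u:\ell_\infty^m\to F$ has $2$-summing norm at most $C\|u\|$. By Pietsch domination, there is a probability vector $\pi$ with
$$\|uv\|\le C\|u\|\Big(\sum_j\pi_jv_j^2\Big)^{1/2}\qquad(v\in\mathbb R^m).$$

Put $C_2=2C_1+4$, and let $B_{F^*}$ be the unit ball of $F^*$.

**Lemma 5.1:** *If $c_{C_2k}(S)>2$, there is a finitely supported probability measure $\lambda$ on $\Omega=\{x\in F_0:\|Sx\|=1\}$ such that*
$$\int g(x)^2\,d\lambda(x)\le1/k\qquad\text{for all }g\in B_{F^*}\cup B.$$

*Proof:* Suppose not. Apply the minimax theorem to the compact convex sets of second moment matrices of measures on $\Omega$ and on $B_{F^*}\cup B$. It gives a finitely supported probability measure $\nu$ on $B_{F^*}\cup B$ with $\int g(x)^2d\nu(g)>1/k$ for every $x\in\Omega$.

Form operators $U_1$ and $U$ as in (A), from the atoms of $\nu$ in $B_{F^*}$ and from its remaining atoms, respectively. By homogeneity,
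$$\|Sx\|\le\max\big\{\|x\|,\ \sqrt k\,\|U_1x\|_2+\sqrt k\,\|Ux\|_2\big\}\qquad(x\in F).$$
Applying (A) to $U_1$, we find a subspace $F_1$ of codimension at most $C_1k$ on which
$$\|Sx\|\le\|x\|+\sqrt k\,\|Ux\|_2.\tag{5.1}$$

Write $Ux=(\sqrt{\nu_j}\,b_j(x))_j$, with $b_j\in B$. Each $|b_j(x)|$ is bounded by the right side of (5.1). By the Hahn–Banach theorem,
$$b_j(x)=g_j(x)+\langle\alpha_j,Ux\rangle\quad(x\in F_1),\qquad g_j\in B_{F^*},\quad\|\alpha_j\|_2\le\sqrt k.$$
Thus $U=U_0+YU$ on $F_1$, where $U_0x=(\sqrt{\nu_j}\,g_j(x))_j$ and $Y$ is the matrix with rows $\sqrt{\nu_j}\,\alpha_j$.

The Hilbert–Schmidt norm of $Y$ is at most $\sqrt k$, so at most $4k$ of its singular values exceed $1/2$. After at most $4k$ further linear conditions on $x$ we have $\|YUx\|_2\le\frac12\|Ux\|_2$, and hence $\|Ux\|_2\le2\|U_0x\|_2$. After $C_1k$ more, (A) gives $\sqrt k\,\|U_0x\|_2\le\frac12\|x\|$.

By (5.1), $\|Sx\|\le2\|x\|$ on a subspace of codimension at most $C_2k$. This is a contradiction. $\square$

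**Lemma 5.2:** *Let $A=900C_2$. For every integer $m\ge900n$ there is a subspace $E\subset F$ with $\dim E\le m$ and*
$$c_n(S|_E)\ge c\min\{1,m^{1/q}/\sqrt n\}\,c_{An}(S).$$

*Proof:* Normalize $c_{An}(S)=3$, and take $\lambda$ from Lemma 5.1 with $k=900n$. For each $x$ in its support fix $b_x\in B$ with $b_x(x)=1$. Draw $x_1,\dots,x_m$ independently from $\lambda$, and write $b_i=b_{x_i}$ and $\beta=k^{-1/2}+m^{-1/q}$.

Symmetrization, the contraction principle and type $p$ give
$$\mathbb E\sup_{g\in B_{F^*}}\sum_i|g(x_i)|\le mk^{-1/2}+2\,\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|\le Cm\beta.$$
Independence gives
$$\mathbb E\sum_{i,j}b_i(x_j)^2\le m+m^2/k\le2m^2/k.$$
Fix a sample for which both random quantities are at most three times these bounds.

The first quantity is the norm of $v\mapsto\sum_jv_jx_j$ on $\ell_\infty^m$. Apply (B), and let $I=\{j:\pi_j\le2/m\}$. Then $|I|\ge m/2$, and the operator
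$$u:\ell_2^I\to F,\qquad uv=\sum_{j\in I}v_jx_j,$$
has norm at most $C\sqrt m\,\beta$. Let $E$ be its range.

Given $L_1,\dots,L_n\in F^*$, let $P$ be the orthogonal projection onto the span of the vectors $u^*L_l$. The averages over $i\in I$ of $\|Pe_i\|_2^2$ and $\|u^*b_i\|_2^2$ are at most $2n/m$ and $12m/k$, respectively. So some $i\in I$ satisfies both
$$\|Pe_i\|_2^2\le6n/m,\qquad\|u^*b_i\|_2^2\le36m/k.$$
The vector $z=x_i-uPe_i\in E$ is annihilated by every $L_l$, and
$$\|Sz\|\ge b_i(z)\ge1-\sqrt{216n/k}\ge\tfrac12,\qquad\|z\|\le1+C\sqrt n\,\beta\le C\big(1+\sqrt n\,m^{-1/q}\big).$$
This proves the lemma. $\square$

*Proof of Theorem 6(i):* Since $\Lambda\ge n$, we may use Lemma 5.2 with $m=900\lceil\Lambda\rceil\le1800\Lambda$. For $\eta=10^{-4}$,
$$\tfrac12(1-\eta)^m\ge\tfrac12e^{-\Lambda/5}>e^{-\Lambda}=\delta.$$
Corollary 3.2(b) and (2.1) give the result. $\square$

## 6. Sharpness and the Proofs of the Corollaries

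*Proof of Theorem 6(ii):* Let $P$ be an orthogonal projection of rank at most $An$ in $\mathbb R^M$. Some $i$ has $\|Pe_i\|_2^2\le An/M\le1/2$. Then
$$\|Pe_i\|_p\le M^{1/p-1/2}\sqrt{An/M}=\sqrt{An}\,M^{-1/q}\le1.$$
The vector $e_i-Pe_i\in\ker P$ has $\ell_p$ norm at most $2$ and maximum norm at least $1/2$. Hence $R^{\rm wor}(An)\ge1/4$.

Next, $w(n,M)\le C_{p,A}n^{-1/2}$, by the following known construction [D]. We may assume $n\ge4$. Choose a prime $r$ between $\sqrt n/2$ and $\sqrt n$. The normalized indicators of the graphs of polynomials of degree at most $d$ over $\mathbb F_r$ are $r^{d+1}$ unit vectors in $\mathbb R^{r^2}$. Their mutual inner products lie in $[0,d/r]$. For some $d$ depending only on $p$ and $A$ there are at least $M$ of them, and we take the Gram matrix of $M$ of these.

Now use (1.1). Given $\|x\|_p\le1$, let $x'$ consist of its $s=\lceil\kappa^2\rceil$ largest coordinates in modulus (all of them if $s\ge M$). Then $\|x'\|_1\le s^{1/q}$ and $\|x''\|_2\le s^{1/2-1/p}$. With probability at least $1-\delta$, the error is at most $2w(n,M)s^{1/q}$. Since $\Lambda\ge n$, we have $s\le C_{p,A}\Lambda$. $\square$

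*Proof of Corollary 3:* For $M\ge2n$ and $t_M=\min\{1,n^{-1}\log M\}$,
$$c\sqrt{t_M/\log(2/t_M)}\le w(n,M)\le C\sqrt{t_M}.\tag{6.1}$$
The upper bound holds for all $M\ge2$. It follows from Hoeffding's inequality applied to the Gram matrix of $M$ random vectors in $\{\pm n^{-1/2}\}^n$.

For the lower bound we use Alon's theorem [A]. It states that an $M\times M$ matrix with diagonal entries of modulus at least $1/2$, and other entries of modulus at most $\epsilon$, has rank at least $c\log M/(\epsilon^2\log(1/\epsilon))$, provided $1/(2\sqrt M)\le\epsilon<1/4$. If $w(n,M)<1/4$, then (4.2) allows us to take $\epsilon=w(n,M)$, and (6.1) follows.

For the lower bound in (i), apply Theorem 1 with $M=\lfloor\Lambda/(C'n^4)\rfloor$, where $C'$ is a suitable absolute constant. If $\Lambda\ge Cn^5$ with $C$ large, then $M\ge\max\{2n,\Lambda^{1/5}\}$, so $t_M\ge t/5$. For the upper bound, apply Theorem 2 with $M=\lceil\Lambda^2\rceil$. Here $M/(2\log(2M/\delta))\ge c\Lambda\ge n$.

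The problem just used does not depend on $n$, and by (6.1) it also proves the second assertion of (ii). For the first assertion, suppose $n=\operatorname{card}^{\rm ran}_\delta(\epsilon)\le c\log\Lambda$, with $c$ small. Then (i) applies with $t=1$, and gives $R^{\rm wor}(n)\le C\epsilon$. $\square$

*Proof of Corollary 5:* Type passes to subspaces and quotients with the same constant, and uniformly convex spaces have nontrivial type. The first assertion is thus Theorem 4 with $m=\lceil(\tau^2n)^{q/2}\rceil$.

Suppose $X$ has no type $p>1$. Sufficiency of the stated condition follows from Corollary 3(i). For necessity, we use Pisier's theorem that $X$ contains a $2$-isomorphic copy of every $\ell_1^d$ [DJT, Chapter 13]. Every finite dimensional space is $2$-isomorphic to a quotient of some $\ell_1^d$. Hence the problems of Theorem 2 occur among those considered, up to a factor $4$ in the norm of $F$.

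Take $M=\lceil Cn^2(1+\Lambda_n)^2\rceil$, so that $M\ge2n\log(2M/\delta_n)$. By Theorem 2 and (6.1), the infimum of the ratios is at most $C\sqrt{n^{-1}\log M}$. This stays away from zero only if $\liminf n^{-1}\log\Lambda_n>0$. $\square$

**Remarks: 1.** The factor $\sqrt{\log(2/t)}$ in Corollary 3 comes entirely from the gap between the estimates (6.1) for the octahedron. It does not affect the doubly exponential threshold.

**2.** Over all spaces of type $p$, we locate the threshold for $\Lambda$ only between the orders $n^{q/2}$ and $n^{q/2+2}\log 2n$. In particular, its exact order on $L_r$, $2<r<\infty$, is left open. We also do not know whether $A=1$ is possible in Theorem 6(i).
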